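# The Price of Overlap in Cardinality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a function with condition number $\kappa$ when each of many groups of variables may contain at most $s$ nonzeros, and each variable lies in at most $k$ groups. The problem is NP-hard, so an efficient method has to exceed the budgets in order to reach the optimal value. We determine by how much. Let $Q\ge\kappa s$ solve $Q\ln(Q/\kappa s)-Q+\kappa s=\ln k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest budget that suffices in polynomial time is $Q\pm O(\sqrt{Q\ln 2Q})$, uniformly in $\kappa$, $s$ and $k$. The upper bound comes from a linearly convergent method that solves one linear program per iteration. The lower bound holds for least squares. The same analysis gives the asymptotically optimal approximation ratios, for convex and for submodular objectives, when budgets of order $\ln k$ must be met exactly.

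## 1 Introduction

Problems in feature selection, network inference and task assignment often limit the number of nonzeros in many groups of variables at once. They have the form

$$\min_{w\in\mathbb R^p} f(w)\qquad\text{subject to}\qquad \|w_g\|_0\le s_g\quad\forall g\in\mathcal G, \tag{1}$$

where $\mathcal G$ is a family of subsets of $[p]$ and the budgets $s_g$ are positive integers. We write $\Omega(s)$ for the feasible set and $f^*$ for the optimal value.

Yang et al. [1] studied (1) under the Three-view Cardinality Structure (TVCS), in which $\mathcal G$ consists of $[p]$ and two families of disjoint groups. They showed that projecting onto $\Omega(s)$ is then a linear program (LP), so iterative hard thresholding can be applied. Two obstacles remain for the general problem. One more family of groups makes the projection NP-hard. And even with exact projections, the convergence theory needs $f$ to be very well conditioned.

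Both obstacles can be avoided by letting the output use larger budgets. This paper determines how much larger they must be.

**Definition 1.** The *overlap* of $\mathcal G$ is the largest number of groups containing one coordinate. A differentiable $f$ is *$(\alpha,\beta)$-conditioned* on a set $X$, where $0<\alpha\le\beta$, if

$$\tfrac\alpha2\|w-y\|^2\le f(w)-f(y)-\langle\nabla f(y),w-y\rangle\le\tfrac\beta2\|w-y\|^2\qquad\forall w,y\in X.$$

Its condition number is $\kappa=\beta/\alpha$. For $\rho\in(0,1]$, put $F_\rho=(1-\rho)f(0)+\rho f^*$. A *$(b,\rho)$-solver* is a randomized polynomial-time algorithm that, given $\varepsilon>0$, returns $w\in\Omega(b)$ with $f(w)\le F_\rho+\varepsilon$.

Thus $\rho=1$ asks for the optimal value, and smaller $\rho$ asks for that fraction of the optimal decrease. The answer is expressed through the Poisson rate function

$$I(b,\mu)=b\ln(b/\mu)-b+\mu,\qquad b\ge\mu>0 .$$

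Let $Q(\mu,k)$ be the solution $b\ge\mu$ of $I(b,\mu)=\ln k$. All negative results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix positive integers $s,b,k$ and rationals $\kappa\ge1$ and $\rho\in(0,1]$, and let $\mu=\rho\kappa s$. Consider instances of (1) with all budgets equal to $s$, overlap at most $k$, and condition number $\kappa$ on $\mathbb R^p$.*

- *(a) If $b>\mu$ and $k\le e^{I(b,\mu)}/(81b)$, a $(b,\rho)$-solver exists.*
- *(b) If $b\ge\mu\ge1$ and $k\ge(2\kappa sb)^C\,e^{I(b,\mu)}$, no $(b,\rho)$-solver exists.*
- *(c) If $b<\mu$, no $(b,\rho)$-solver exists, even for disjoint groups.*

*Parts (b) and (c) hold for least squares objectives.*

So the critical overlap is $e^{I(b,\mu)}$, up to a factor polynomial in $\kappa sb$. The two ends of the trade-off are the following.

**Corollary 2 (optimal value).** *Let $Q=Q(\kappa s,k)$. The least $b$ for which a $(b,1)$-solver exists is $b^*=Q\pm O(\sqrt{Q\ln 2Q})$, with an absolute implied constant.*

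**Corollary 3 (exact budgets).** *Fix $\kappa$ and $\gamma>0$, and let $s=\lceil\gamma\ln k\rceil$. Let $r_\gamma\in(0,1)$ solve $\gamma(r-1-\ln r)=1$. As $k\to\infty$, the supremum of the $\rho$ for which an $(s,\rho)$-solver exists tends to $r_\gamma/\kappa$.*

Corollary 2 has three regimes as $\kappa s+k\to\infty$.

- **Light overlap.** If $\ln k=o(\kappa s)$, then $b^*\sim\kappa s$. If also $\ln(\kappa s)=o(\ln k)$, the next term is determined too: $b^*-\kappa s\sim\sqrt{2\kappa s\ln k}$.
- **Comparable overlap.** If $\ln k$ is proportional to $\kappa s$, both sources of difficulty affect the leading constant. For example, $b^*\sim e\,\kappa s$ when $\ln k\sim\kappa s$.
- **Heavy overlap.** If $\kappa s=o(\ln k)$, then $b^*\sim\ln k\big/\ln\frac{\ln k}{\kappa s}$.

The algorithms also handle unequal budgets, and objectives that are conditioned only on sparse vectors. For TVCS they reach the optimal value with budgets exactly $\lceil\kappa s_g\rceil$, which is optimal by Theorem 1(c). Section 5 adds matching bounds for submodular objectives and for the projection with constant budgets.

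## 2 Related Works

For a single cardinality constraint, Jain et al. [2] reached the optimal value with $O(\kappa^2s)$ nonzeros. Axiotis and Sviridenko [3, 4] improved this to $O(\kappa s)$. Lin et al. [5] ruled out $O(\kappa^{1-\gamma}s)$ under a form of the Small-Set Expansion Hypothesis. For structured supports, Hegde et al. [6] worked with approximate projections under restricted isometry assumptions. Jain et al. [7] allowed any condition number for a different constraint, a bound on the number of active groups.

When $f(w)=\|w-v\|^2$, problem (1) is a packing integer program with $k$-sparse columns. Bansal et al. [8] approximated it within $O(k^{1/s})$. Rounding with violations governed by Chernoff bounds and column sparsity is also known [9]. For $s=1$, Lee et al. [10] proved $\Omega(k)$ hardness, and Hajiaghayi and Mittal [11] showed that the ratio is asymptotically $k/4$. For independent sets in bounded-degree hypergraphs, Guruswami and Sinop [12] obtained hardness within logarithmic factors of the upper bound. These works treat conditioning or overlap separately. Our contribution is the joint threshold, with matching upper and lower bounds.

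Several of our tools are borrowed. The lifted set in Section 3 is the perspective relaxation [13], and our iteration is a conditional gradient method on it. Solving a relaxation and then sparsifying appears in [14, 15]. The rounding is sampling with alteration, as in [8]. The reduction uses Khot's smooth Label Cover [16], its encoding as a subspace [17, 18], and tests in the style of Feige's partition systems [19].

## 3 Preliminary: A Lifted Feasible Set

Let $A$ be the incidence matrix of $\mathcal G$, with one row per group. Squares and products of vectors are taken entrywise. The vector $c_T$ agrees with $c$ on $T$ and is zero elsewhere. Define the convex set

$$K=\{(u,z,t): z\in[0,1]^p,\ Az\le\rho s,\ t\ge0,\ u^2\le zt\}.$$

For a point of $K$, put $\sigma=\sum_i(t_i-u_i^2)$. Every term of this sum is nonnegative. For $y\in\mathbb R^p$, define

$$\ell_y(u,z,t)=f(y)+\langle\nabla f(y),u-y\rangle+\tfrac\alpha2\big(\|u-y\|^2+\sigma\big).$$

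This function is affine, because the terms $\|u\|^2$ cancel.

Let $w^*$ solve (1). The point $q^*=\rho\,(w^*,\mathbf 1_{\operatorname{supp}w^*},(w^*)^2)$ lies in $K$. If $f$ is conditioned on a set containing $y$ and $\Omega(s)$, the lower bound in Definition 1, applied at $0$ and at $w^*$, gives

$$\ell_y(q^*)\le F_\rho. \tag{2}$$

We assume that $\alpha$ and $\beta$ are given. Running times count arithmetic operations and evaluations of $f$ and $\nabla f$. They depend only logarithmically on $\|\nabla f(0)\|^2/(\alpha\varepsilon)$. The lower bounds concern explicit rational quadratics in the Turing model. On those inputs Algorithm 1 also has polynomial bit complexity.

## 4 Projection Operator and Algorithms

This section gives the upper bounds. All proofs are in the supplementary material.

### 4.1 LP Relaxation and Relaxed Projection

Fix $\delta\in(0,1]$. For $\lambda\ge1$, define relaxed budgets $b[\lambda]$ by

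$$b[\lambda]_g=\begin{cases}\lceil\lambda\rho s_g\rceil&\text{if }\mathcal G\text{ is a TVCS},\\[2pt] \big\lceil Q\big((1+2\delta)\lambda\rho s_g,\ 4k/\delta\big)\big\rceil&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Given $(u,z,t)\in K$, $c\in\mathbb R^p$ and $\lambda\ge1$, one can find a set $T$ such that $c_T\in\Omega(b[\lambda])$ and*

$$\|c-c_T\|^2\le\|c-u\|^2+\sigma/\lambda .$$

*The expected time is polynomial in $p$, $|\mathcal G|$, $1/\delta$ and $1/\rho$.*

The lemma replaces the exact projection. It competes with every point of $K$, and its error shrinks as the budgets grow.

### 4.2 Linearly Convergent Algorithm

**Algorithm 1.** Set $\lambda=(1+\delta)\kappa$, $\eta=\delta/\lambda$ and $(u,z,t)=0$.

1. Repeat $N$ times:
   - Compute $v=u-\nabla f(u)/\alpha$.
   - Find an optimal vertex $x$ of $\max\{\langle v^2,x\rangle: Ax\le\rho s,\ x\in[0,1]^p\}$.
   - Update $(u,z,t)\leftarrow(1-\eta)(u,z,t)+\eta\,(xv,\,x,\,xv^2)$.
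2. Apply Lemma 4 to $c=u-\nabla f(u)/\beta$ and return $w=c_T$.

For $\rho=1$, the LP is the one in [1]. Here its solutions may be fractional, because rounding is done only once, at the end.

**Theorem 5.** *If $f$ is $(\alpha,\beta)$-conditioned on $\mathbb R^p$, then Algorithm 1 returns $w\in\Omega(b[\lambda])$ with*

$$f(w)-F_\rho\le(1-\eta)^N\big(f(0)-F_\rho\big).$$

### 4.3 Restricted Conditioning

With fewer samples than variables, a loss is typically conditioned only on sparse vectors. A cutting plane method covers this case.

**Theorem 6.** *Let $\lambda,\lambda'\ge1$ satisfy $\kappa/\lambda+(\kappa-1)/\lambda'\le1$. Suppose that $f$ is $(\alpha,\beta)$-conditioned on $\Omega(s)\cup\Omega(b[\lambda])\cup\Omega(b[\lambda'])$. Then a vector $w\in\Omega(b[\lambda])$ with $f(w)\le F_\rho+\varepsilon$ can be found in expected polynomial time. If $f$ is conditioned on $\mathbb R^p$, one may take $\lambda=\kappa$.*

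One admissible choice is $\lambda=\lambda'=2\kappa-1$. Another is $\lambda=(1+\delta)\kappa$ with $\lambda'=(1+1/\delta)\kappa$. The last sentence of the theorem gives the budgets $\lceil\kappa s_g\rceil$ for TVCS.

## 5 Lower Bounds

### 5.1 Least Squares

The reduction must produce two effects on the same support. The objective should force a good support to be $\kappa$ times larger than the intended one. The groups should meet any such support in a nearly Poisson number of coordinates, while meeting the intended support in at most $s$. The next lemma provides both. Call a set $T$ *$b$-feasible* if $|T\cap g|\le b$ for all $g\in\mathcal G$.

**Lemma 7.** *Fix positive integers $s,b,k$ and rationals $\kappa,\mu\ge1$. Assume one of the following.*

- *(i) $b<\mu$. In this case put $\xi=\min\{1,\mu-b\}$.*
- *(ii) $b\ge\mu$ and $k\ge(2\kappa sb)^Ce^{I(b,\mu)}$. In this case put $\xi=1/(32b)$.*

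*There is a randomized polynomial-time reduction that maps a SAT formula to an integer $n\ge1$, a family $\mathcal G$ of overlap at most $k$, and a rational subspace $H\subseteq\mathbb R^p$, with these properties.*

- *If the formula is satisfiable, some $s$-feasible $T^*$ has $|T^*|=sn$ and $\mathbf 1_{T^*}\in H$.*
- *Otherwise, with probability at least $4/5$, every $b$-feasible $T$ satisfies*

$$|T|\le\min\{b,\mu-\xi\}\,n,\qquad \langle\mathbf 1_T,y\rangle\le\frac{\xi n}{2\kappa}\quad\text{for all }y\in H\text{ with }\|y\|^2\le bn. \tag{3}$$

*In case (i) the reduction is deterministic and the groups are disjoint.*

The hard objective has curvature $1$ along $H$ and $\kappa$ along $H^\perp$. By (3), only the intended support benefits from the small curvature.

### 5.2 Submodular Objectives

In assignment problems the objective is often a monotone submodular set function $h$ with $h(\emptyset)=0$. Let $h^*$ be its maximum over $s$-feasible sets. The critical overlap is the same as before.

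**Theorem 8.** *Fix positive integers $s,b,k$ and a rational $\mu\in[1,b]$.*

- *(a) If $k\le e^{I(b,\mu)}/(81b)$, a random $b$-feasible $T$ with $\mathbb E\,h(T)\ge(1-e^{-\mu/s}-1/b)h^*$ can be found in polynomial time.*
- *(b) If $k\ge(2sb)^Ce^{I(b,\mu)}$, no polynomial-time algorithm attains the ratio $1-e^{-\mu/s}+1/b$ with a $b$-feasible set, even for explicit weighted coverage functions.*

*In particular, for $b=s=\lceil\gamma\ln k\rceil$, the optimal ratio tends to $1-e^{-r_\gamma}$ as $k\to\infty$.*

### 5.3 Projection with Constant Budgets

When the budgets are fixed and $k$ grows, the relevant $\mu$ falls below $1$, outside the range of Theorem 1(b). For the projection, a higher-dimensional version of the gadget in [10] gives the right order in this range too.

**Theorem 9.** *Fix $s$ and $b$, and restrict to objectives $f(w)=\|w-v\|^2$. As $k\to\infty$, the supremum of the $\rho$ for which a $(b,\rho)$-solver exists is $\Theta(k^{-1/b})$.*

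## 6 Conclusion

The budget needed to solve (1) efficiently is, to first order, the upper $1/k$ quantile of a Poisson variable with mean $\kappa s$. The condition number sets the mean, and the overlap sets the quantile.

Two questions remain open. Theorem 1 locates the critical overlap only up to a polynomial factor, so it does not give the order of $b^*-\kappa s$ when $k$ is polynomial in $\kappa s$. Also, Theorem 6 approaches the constant $\kappa$ only by assuming conditioning on supports larger than the one returned.

---

# Supplementary Material

We use the Chernoff bound in the following form. If $X$ is a sum of independent Bernoulli variables and $\mathbb EX\le\mu\le b$, then $\Pr[X\ge b]\le e^{-I(b,\mu)}$.

## A. Proof of Lemma 4

Put $q_i=\min\{1,\lambda z_i\}$ and $\nu_g=\lambda\rho s_g$, so that $Aq\le\nu$. We first find $T$ with $|T\cap g|\le b[\lambda]_g$ for all $g$, and

$$\sum_{i\in T}c_i^2\ge\sum_iq_ic_i^2. \tag{4}$$

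For TVCS, the polytope $\{x\in[0,1]^p:Ax\le\lceil\nu\rceil\}$ has integer vertices [1, Theorem 2]. It contains $q$, so a vertex maximizing $\langle c^2,x\rangle$ gives (4).

In general, let $\phi=\delta\rho/p$ and $q_i'=\min\{1,(1+\delta)q_i+\phi\}$. Then $Aq'\le(1+2\delta)\nu\le b[\lambda]$. Let $E=\{i:q_i'=1\}$. Sample a set $S$ by including each $i$ independently with probability $q_i'$. Obtain $T$ by deleting every $i\in S\setminus E$ that lies in a group with $|S\cap g|>b[\lambda]_g$. Since $|E\cap g|\le b[\lambda]_g$, the set $T$ respects all budgets.

Fix $i\notin E$ and condition on $i\in S$. A group containing $i$ is overloaded only if at least $b[\lambda]_g$ of its other coordinates are sampled. This has probability at most $\delta/(4k)$. So $i$ survives with probability at least $1-\delta/4$.

Write $W=\sum_{i\notin E}q_i'c_i^2$ and $X=\sum_{i\in T\setminus E}c_i^2$. Since $E\subseteq T$ and $(1-\delta/2)(1+\delta)\ge1$, inequality (4) holds whenever $X\ge(1-\delta/2)W$. We have $\mathbb EX\ge(1-\delta/4)W$ and $0\le X\le W/\phi$. So this event has probability at least $\delta\phi/4$. We repeat the sampling until (4) holds.

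By (4), $\|c-c_T\|^2\le\sum_i(1-q_i)c_i^2$. It remains to check that

$$(1-q_i)c_i^2\le(c_i-u_i)^2+(t_i-u_i^2)/\lambda .$$

This is clear if $q_i=1$. It is also clear if $q_i=0$, since then $u_i=0$. Otherwise $q_i=\lambda z_i$, so $(t_i-u_i^2)/\lambda\ge u_i^2/q_i-u_i^2$. The right side minus the left side is then at least $(u_i-q_ic_i)^2/q_i\ge0$. ∎

## B. Proof of Theorem 5 and Theorem 1(a)

**Theorem 5.** Consider one iteration. For $(u',z',t')\in K$,

$$\ell_u(u',z',t')=\text{const}+\alpha\sum_i\big(t_i'/2-v_iu_i'\big)\ge\text{const}-\tfrac\alpha2\langle v^2,z'\rangle,$$

because $|v_iu_i'|\le|v_i|\sqrt{z_i't_i'}\le(t_i'+z_i'v_i^2)/2$. Equality holds when $u'=z'v$ and $t'=z'v^2$. Hence $(xv,x,xv^2)$ minimizes $\ell_u$ over $K$. Let $\sigma'$ be its value of $\sigma$, and put $d=xv-u$. By (2),

$$f(u)+\langle\nabla f(u),d\rangle+\tfrac\alpha2(\|d\|^2+\sigma')\le F_\rho. \tag{5}$$

Define the potential $\Theta=f(u)+\beta\sigma/(2\lambda)$. The update replaces $\sigma$ by $(1-\eta)\sigma+\eta\sigma'+\eta(1-\eta)\|d\|^2$. By the upper bound in Definition 1, the new potential is at most

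$$(1-\eta)\Theta+\eta\Big[f(u)+\langle\nabla f(u),d\rangle+\tfrac12\big(\beta\eta+\tfrac\beta\lambda\big)\|d\|^2+\tfrac{\beta}{2\lambda}\sigma'\Big].$$

Since $\beta\eta+\beta/\lambda=\alpha$, the bracket is at most $F_\rho$ by (5). Initially $\Theta=f(0)$. So after $N$ iterations, $\Theta-F_\rho\le(1-\eta)^N(f(0)-F_\rho)$.

For the output, completing the square and applying Lemma 4 gives

$$f(w)\le f(u)+\tfrac\beta2\big(\|w-c\|^2-\|u-c\|^2\big)\le\Theta. \qquad∎$$

**Theorem 1(a).** Take $\delta=1/b$ and put $\mu'=(1+2\delta)(1+\delta)\mu$. Then

$$b\ln(\mu'/\mu)\le3<\ln81\le I(b,\mu)\le b\ln(b/\mu),$$

so $\mu'<b$. Moreover, $I(b,\mu')\ge I(b,\mu)-3\ge\ln(4kb)$. Hence $b[\lambda]_g\le b$ for all $g$. Since $f(0)-F_\rho\le\|\nabla f(0)\|^2/(2\alpha)$, Theorem 5 gives a solver.

For a rational quadratic, each LP vertex has polynomial encoding length, independently of $v$. Each iteration therefore adds only polynomially many bits to a common denominator of the iterate. ∎

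## C. Proof of Theorem 6

**The oracle.** Given $q=(u,z,t)\in K$, apply Lemma 4 with $c=u$ and parameter $\lambda'$. This gives $y\in\Omega(b[\lambda'])$ with $\|u-y\|^2\le\sigma/\lambda'$. Apply the lemma again with $c=y-\nabla f(y)/\beta$ and parameter $\lambda$, obtaining $w\in\Omega(b[\lambda])$. Then

$$\begin{aligned}f(w)&\le f(y)+\tfrac\beta2\big(\|w-c\|^2-\|y-c\|^2\big)\\&\le f(y)+\langle\nabla f(y),u-y\rangle+\tfrac\beta2\|u-y\|^2+\tfrac{\beta\sigma}{2\lambda}\\&\le\ell_y(q)+\tfrac{\alpha\sigma}2\Big(\tfrac{\kappa-1}{\lambda'}+\tfrac\kappa\lambda-1\Big)\le\ell_y(q).\end{aligned}$$

If $f$ is conditioned on $\mathbb R^p$, take $y=u$ and $\lambda=\kappa$ to get the same conclusion. It therefore suffices to query some $q$ with $\ell_y(q)\le F_\rho+\varepsilon$.

**A bounded domain.** Put $R=2\|\nabla f(0)\|/\alpha$. Since $f(w^*)\le f(0)$, we have $\|w^*\|\le R$. If $R=0$, return $0$. Otherwise let $K_R$ be $K$ with the added constraints $t_i\le R^2$. It contains $q^*$. In the coordinates $(u/R,z,t/R^2)$, it lies in $[-1,1]^{3p}$ and contains a cube of side $\rho/(2p)$.

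For a query in $K_R$, we have $\|y\|\le\sqrt pR$. Write $D(w)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle$. Since $0$ and $Re_i$ lie in $\Omega(s)$,

$$|R\,\partial_if(y)|=|f(Re_i)-f(0)-D(Re_i)+D(0)|=O(\beta pR^2).$$

So each $\ell_y$ varies by at most some $V=O(\beta p^2R^2)$ on $K_R$. We may assume $\varepsilon\le V$.

**Cutting planes.** Run the ellipsoid method. If the center $q$ is outside $K_R$, cut with a separating hyperplane. Otherwise query the oracle and keep the half-space $\{\ell_y\le\ell_y(q)\}$, stopping if $\ell_y$ is constant.

Suppose that every query has $\ell_y(q)>F_\rho+\varepsilon$. By (2), every $\ell_y$ is at most $F_\rho+\varepsilon$ on the set $(1-\varepsilon/V)q^*+(\varepsilon/V)K_R$. So no $\ell_y$ is constant, and no point of this set is ever removed. This contradicts the decrease of volume after $O(p^2\log(2pV/(\rho\varepsilon)))$ steps. We return the best $w$ found in that many steps. ∎

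## D. Proof of Lemma 7

The notation of this section is independent of Section 4.

### D.1 Label Cover

An instance is a simple biregular bipartite graph on $O\cup V$, with a map $\pi_{ov}:\Sigma\to\Sigma_o$ for each edge $ov$. A labeling gives each $v\in V$ a label in $\Sigma$ and each $o\in O$ a label in $\Sigma_o$. It satisfies $ov$ if $\pi_{ov}$ maps the label of $v$ to the label of $o$. The value of the instance is the largest fraction of edges that can be satisfied.

We use the following consequence of the PCP and parallel repetition theorems [19, 20]. For every $\zeta\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $\zeta$, with all alphabets of size at most $d=\zeta^{-O(1)}$. Set

$$\theta=\frac{\xi}{6\kappa sb^2},\qquad\zeta=\frac{\theta^6}{32},\qquad J=\Big\lceil\frac{256d^4}{\theta^8}\Big\rceil .$$

We apply the smoothing of [16]. Replace $V$ by $V^J$ and $\Sigma$ by $\Sigma^J$. Join $(v_1,\dots,v_J)$ to the new vertex $(j,o,(v_i)_{i\ne j})$ whenever $ov_j$ is an edge. The new map applies $\pi_{ov_j}$ to coordinate $j$ and keeps the other coordinates.

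The graph remains simple and biregular, and value $1$ is preserved. The edges split into copies of the old instance, so the bound $\zeta$ is preserved too. From now on the notation refers to the new instance. It has three further properties.

- Every fiber of every map has at most $d$ labels.
- For a fixed $v$, two distinct labels have the same image along a random edge with probability at most $1/J$.
- All alphabets have size at most $d^J$.

Let $n=|V|$ and take $s$ disjoint copies of the instance. The coordinates are the pairs $(v,a)$, where $v$ is one of the $sn$ copied $V$-vertices and $a\in\Sigma$. A set $T$ of coordinates assigns a list $T_v\subseteq\Sigma$ to each such $v$.

For each vertex of $V$, make a *base group* containing all coordinates of its $s$ copies. These groups are disjoint. They force every $b$-feasible $T$ to have $|T_v|\le b$ and $|T|\le bn$.

### D.2 The subspace

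For $y\in\mathbb R^p$, let $\pi_{ov}(y_v)$ be the vector of sums of $y_v$ over the fibers of $\pi_{ov}$. Let $H$ consist of those $y$ for which, at each $o$, this vector is the same for all neighbors $v$. Call the common vector $Y_o$.

If the formula is satisfiable, a perfect labeling gives a set $T^*$ of size $sn$ with $\mathbf 1_{T^*}\in H$. It meets each base group in $s$ coordinates.

**Claim 1.** *If the formula is unsatisfiable, every $y\in H$ satisfies $\sum_v\|y_v\|_\infty\le3\theta\sqrt{sn}\,\|y\|$.*

*Proof.* Scale $y$ so that the average of $\|y_v\|^2$ is $1$. Call $v$ *peaked* if $\|y_v\|_\infty\ge\theta$ and $\|y_v\|\le1/\theta$. Let $\omega$ be the fraction of peaked vertices. A vertex with $\|y_v\|>1/\theta$ has $\|y_v\|_\infty\le\theta\|y_v\|^2$. So the average of $\|y_v\|_\infty$ is at most $2\theta+\omega/\theta$, and it suffices to show $\omega\le\theta^2$.

Label each $v$ by a coordinate of $y_v$ of largest magnitude. Label each $o$ by a uniformly random coordinate where $|Y_o|\ge\theta/2$, if there is one.

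Let $v$ be peaked. The set $D_v=\{a:|y_{v,a}|\ge\theta/(4d)\}$ has at most $16d^2/\theta^4$ elements. By the choice of $J$, the map $\pi_{ov}$ is injective on $D_v$ for at least half of the edges at $v$.

Fix such an edge. In each fiber, the labels outside $D_v$ contribute less than $\theta/4$ in total magnitude. So the label of $v$ maps to a coordinate with $|Y_o|\ge\theta/2$. Also, every such coordinate has a preimage with $|y_{v,a}|\ge\theta/4$, so there are at most $16/\theta^4$ of them. The edge is therefore satisfied with probability at least $\theta^4/16$. Thus $\omega\theta^4/32\le\zeta$, which gives $\omega\le\theta^2$. ∎

For $b$-feasible $T$ and $\|y\|^2\le bn$, Claim 1 gives

$$\langle\mathbf 1_T,y\rangle\le3\theta b^{3/2}\sqrt s\,n\le\xi n/(2\kappa).$$

This is the second part of (3). In case (i) we use only the base groups. Since $b\le\mu-\xi$, that case is proved.

### D.3 Random groups

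Now assume case (ii), and put $m=32b^2=b/\xi$. A *test* in one copy is drawn in two stages.

1. Choose $o$ uniformly, and then independent uniform neighbors $v_1,\dots,v_m$ of $o$.
2. Choose a uniformly random map $\chi:\Sigma_o\to[m]$.

The test is the set $\{(v_j,a): j\in[m],\ \chi(\pi_{ov_j}(a))=j\}$. A *random group* is the union of $s$ independent tests, one from each copy.

The set $T^*$ meets every test in exactly one coordinate, so it meets every random group in $s$. For the rest of the proof, assume that the formula is unsatisfiable.

Fix $T$ with all lists of size at most $b$. Call a test *clean* if the images $\pi_{ov_j}(a)$, over all pairs $(j,a)$ with $a\in T_{v_j}$, are distinct. This depends only on the first stage.

Two independently chosen neighbors have intersecting projected lists with probability at most $b^2\zeta$. To see this, label each $v$ by a random element of its list, and label each $o$ by projecting a random element of the list of a random neighbor. The expected fraction of satisfied edges is at least that probability divided by $b^2$.

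A collision within one list has probability at most $b^2/J\le b^2\zeta$. So the probability that some test of a random group is not clean is at most

$$2sm^2b^2\zeta\le\frac{\xi}{2sb}. \tag{6}$$

**Claim 2.** *If moreover $|T|\ge(\mu-2\xi)n$, a random group $g$ has $|T\cap g|>b$ with probability at least $p_0=e^{-I(b,\mu)}/(512sb^4)$.*

*Proof.* Let $L$ be the total size of the $sm$ lists selected in the first stages. By biregularity, $\mathbb E[L/m]=|T|/n\ge\mu-2\xi$. Also $L/m\le sb$. Hence $L/m\ge\mu-3\xi$ with probability at least $\xi/(sb)$. By (6), with probability at least $\xi/(2sb)=1/(64sb^2)$, this holds and all tests are clean.

Condition on such first stages. Since the graph is simple, no vertex with a nonempty list is selected twice. So $|T\cap g|$ is binomial with parameters $L$ and $1/m$.

Let $L_0=\lceil m(\mu-3\xi)\rceil\le L$. Then $L_0-b\ge m(\mu-4\xi)$. Also $L_0\le(m-1)\mu$, since $m\xi=b\ge\mu$. The conditional probability that $|T\cap g|>b$ is therefore at least

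$$\binom{L_0}{b+1}\frac{(1-1/m)^{L_0}}{m^{b+1}}\ \ge\ \frac{(\mu-4\xi)^{b+1}e^{-\mu}}{(b+1)!}\ \ge\ \frac34\cdot\frac{\mu^{b+1}e^{-\mu}}{(b+1)!}\ \ge\ \frac{e^{-I(b,\mu)}}{8b^2}.$$

The last two steps use $\mu\ge1$ and $b!\le e\sqrt b\,(b/e)^b$. ∎

### D.4 Bounding the overlap

Draw $\lfloor kn/6\rfloor$ independent random groups. Put $\Lambda=2\kappa sb$. Our parameters satisfy $\ln(|\Sigma|+1)\le\Lambda^{O(1)}$, with an absolute exponent. For a large enough absolute constant $C$, each of the following events has probability at least $9/10$.

- **Every $T$ as in Claim 2 overloads some drawn group.** There are at most $(|\Sigma|+1)^{bsn}$ such sets. Each one overloads no group with probability at most $e^{-p_0kn/12}$, and $p_0k\ge\Lambda^C/(512sb^4)$. A union bound applies.
- **At most $\xi n/b$ vertices are crowded.** A vertex is *crowded* if one of its coordinates lies in at least $k$ drawn groups. A fixed coordinate lies in a random group with probability at most $1/n$. By the Chernoff bound, it lies in at least $k$ of them with probability at most $2^{-k}$. The expected number of crowded vertices is thus at most $sn|\Sigma|2^{-k}$. Since $k\ge\Lambda^C$, Markov's inequality applies.

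Delete all coordinates of crowded vertices from the drawn groups. Let $\mathcal G$ consist of the resulting groups and the base groups. Its overlap is at most $k$. In the satisfiable case, $T^*$ remains $s$-feasible.

Suppose both events hold and some $b$-feasible $T$ has $|T|>(\mu-\xi)n$. Removing its coordinates at crowded vertices leaves a set $T'$ with $|T'|\ge(\mu-2\xi)n$. This set overloads a drawn group. The deletions removed no coordinate of $T'$, so $T$ overloads a group of $\mathcal G$, a contradiction. This proves the first part of (3). ∎

## E. Proof of Theorem 1(b), (c) and Corollaries 2 and 3

**Theorem 1(b), (c).** Apply Lemma 7, and let $\Pi$ be the orthogonal projection onto $H$. It is rational and computable in polynomial time. Put

$$f(w)=\tfrac12w^\top Mw-\langle\mathbf 1,w\rangle,\qquad M=\kappa\,\mathrm{Id}-(\kappa-1)\Pi .$$

The eigenvalues of $M$ lie in $\{1,\kappa\}$. So $f$ is $(1,\kappa)$-conditioned on $\mathbb R^p$, and it is a least squares objective up to an additive constant.

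If the formula is satisfiable, then $f(\mathbf 1_{T^*})=-sn/2$. Hence $F_\rho\le-\rho sn/2$.

Otherwise assume (3). Let $T$ be $b$-feasible, and let $w$ minimize $f$ among vectors supported in $T$. Then $(Mw)_T=\mathbf 1_T$, which gives

$$f(w)=-\tfrac12\langle\mathbf 1_T,w\rangle,\qquad\kappa\langle\mathbf 1_T,w\rangle=|T|+(\kappa-1)\langle\mathbf 1_T,\Pi w\rangle .$$

Also $\|w\|^2\le w^\top Mw=\langle\mathbf 1_T,w\rangle\le\sqrt{|T|}\,\|w\|$, so $\|\Pi w\|^2\le bn$. By (3),

$$f(w)\ge-\frac{(\mu-\xi)n}{2\kappa}-\frac{\xi n}{4\kappa}=-\frac{\rho sn}2+\frac{\xi n}{4\kappa}.$$

A $(b,\rho)$-solver run with $\varepsilon=\xi/(8\kappa)$ would distinguish the two cases. ∎

**Corollary 2.** Here $\mu=\kappa s\ge1$. For $\mu\le a\le a'$,

$$I(a',\mu)-I(a,\mu)=\int_a^{a'}\ln\frac x\mu\,dx\ge\frac{(a'-a)^2}{2a'} .$$

Put $\Delta=C'\sqrt{Q\ln2Q}$ for a large absolute constant $C'$. For $b=\lceil Q+\Delta\rceil$, we have $b\le(C'+2)Q$. Hence

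$$I(b,\mu)-\ln k\ge\Delta^2/(2b)\ge\ln(81b),$$

and Theorem 1(a) applies.

Now let $1\le b\le Q-\Delta$. If $b<\mu$, Theorem 1(c) applies. Otherwise

$$\ln k-I(b,\mu)\ge\Delta^2/(2Q)\ge C\ln(2Q^2)\ge C\ln(2\kappa sb),$$

and Theorem 1(b) applies. ∎

**Corollary 3.** For fixed $r=\rho\kappa\in(0,1)$,

$$I(s,rs)=(\gamma+o(1))(r-1-\ln r)\ln k .$$

The polynomial factors in Theorem 1 are $k^{o(1)}$. So for large $k$, part (a) applies if $r<r_\gamma$, and part (b) applies if $r>r_\gamma$. ∎

## F. Proof of Theorem 8

**(a)** We use the measured continuous greedy algorithm [21]. Given a solvable down-closed polytope $P\subseteq[0,1]^p$ and a stopping time $\tau$, it finds $q\in[0,1]^p$ with $q/\tau\in P$. The set $S$ sampled independently with marginals $q$ has expected value at least $1-e^{-\tau}-\varepsilon$ times the best integral value in $P$, for any fixed $\varepsilon>0$.

Take $P=\{x\in[0,1]^p:Ax\le s\}$ and $\tau=\mu/s$. Obtain $T$ by deleting from $S$ all coordinates in groups with $|S\cap g|>b$. By submodularity,

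$$h(T)\ge\sum_{i\in T}\big[h(S\cap[i])-h(S\cap[i-1])\big].$$

Conditioned on $i\in S$, the event $i\in T$ has probability at least $1-ke^{-I(b,\mu)}\ge1-1/(81b)$. Its indicator and the $i$-th summand are both nonincreasing in the other coordinates of $S$. Harris's correlation inequality therefore gives $\mathbb E\,h(T)\ge(1-1/(81b))\,\mathbb E\,h(S)$, which proves (a).

**(b)** Use the construction of Lemma 7(ii) with $\kappa=1$. Let $h(T)$ be the probability that a random test in a uniformly random copy meets $T$. There are polynomially many tests, so $h$ is an explicit weighted coverage function. In the satisfiable case, $h(T^*)=1$.

Otherwise assume (3), and let $T$ be $b$-feasible. A clean test whose lists have total size $L$ meets $T$ with probability $1-(1-1/m)^L$. Moreover,

$$\mathbb EL=\frac{m|T|}{sn}\le\frac{m(\mu-\xi)}s\le\frac{(m-1)\mu}s .$$

Jensen's inequality and (6) give $h(T)\le1-e^{-\mu/s}+\xi/2$. Since $\xi/2<1/b$, this proves (b).

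The last assertion of the theorem follows as in Corollary 3, with $\mu=rs$. ∎

## G. Proof of Theorem 9

For the algorithm, take $\mu\le(b/e)(81kb)^{-1/b}$. Then $I(b,\mu)\ge\ln(81kb)$, so Theorem 1(a) applies with $\kappa=1$ and $\rho=\mu/s$.

For hardness, we use the following consequence of the bounded-degree constraint satisfaction theorem in [10]. Let $R$ be a sufficiently large prime. Consider instances over the alphabet $\mathbb F_R$ in which each constraint has at most six variables and each variable occurs in at most $R$ constraints. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, one cannot distinguish in polynomial time between value at least $1/2$ and value at most $3/R$.

Take such an instance with $N$ constraints. For each variable $x$, give the constraints $\psi$ containing it distinct indices $\iota(x,\psi)\in\mathbb F_R$. The coordinates are the pairs $(\psi,a)$, where $a$ is a satisfying assignment of $\psi$. For each variable $x$ and each polynomial $P$ over $\mathbb F_R$ of degree at most $b$, make the group

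$$\{(\psi,a):\ x\text{ occurs in }\psi,\ P(a(x))=\iota(x,\psi)\}.$$

The overlap is at most $6R^b$. Take $v=\mathbf 1$, so that the best decrease of $f$ on a support $T$ is $|T|$.

The coordinates that agree with one global assignment meet each group at most once. So value at least $1/2$ gives an $s$-feasible set of size at least $N/2$.

Conversely, a $b$-feasible $T$ uses at most $b$ values of each variable. Otherwise, interpolation would place $b+1$ of its coordinates in one group. Choosing one used value per variable at random satisfies at least $|T|/b^6$ constraints in expectation. So value at most $3/R$ forces $|T|\le3b^6N/R$.

Hence no solver exists for $\rho>6b^6/R$. Choosing a prime $R$ between $\tfrac12(k/6)^{1/b}$ and $(k/6)^{1/b}$ completes the proof. ∎
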